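# Faster Cooperative Federated Edge Learning with Anchored Gossip Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** In cooperative edge-based federated averaging (CE-FedAvg), edge servers average the models of their own devices and then gossip over a backhaul. The known guarantees for this recursion deteriorate with the inverse spectral gap of a symmetric mixing matrix. This paper shows that the same recursion converges polynomially faster when its fixed gossip weights and per-cluster learning rates are chosen together. No extra messages or state are needed. With $m$ servers, the inverse gap is replaced by $O(m)$ on every 2-connected backhaul and by the squared diameter on every connected one. It drops from $m^2$ to $m$ on a ring, from $m$ to $\sqrt m$ on a grid, and from $m$ to $\log^2m$ on a binary tree. Lower bounds show that symmetric weights cannot attain these orders and that no fixed nonnegative weights can improve them.

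## 1 Introduction

Mobile devices produce more training data than can conveniently be moved to a data center. Federated learning (FL) [2] leaves the data in place, but a distant cloud is slow to reach and one edge server covers few devices. Zhang, Gao, Guo and Gong [1] therefore proposed cooperative federated edge learning (CFEL) and its training algorithm, CE-FedAvg.

In CE-FedAvg, each server averages its devices after every $\tau$ steps of stochastic gradient descent (SGD). After every $q\tau$ steps, the servers perform $\pi$ gossip steps with a symmetric matrix $H$. Theorem 1 of [1] bounds the average squared gradient norm by

$$
O\Big(\frac{\Delta}{\eta T}+\frac{\eta L\sigma^2}{n}+\eta^2L^2\Big[\Omega_2q^2\tau^2\epsilon^2+\Big(\Omega_1+\frac mn\Big)q\tau\sigma^2+\tau^2\epsilon_{\rm in}^2+\tau\sigma^2\Big]\Big)\tag{1}
$$

for $\eta\lesssim1/(Lq\tau\sqrt{\Omega_2})$, in the notation of Sections 3 and 5. Here $\zeta$ is the second largest eigenvalue modulus of $H$, $\Omega_1=\zeta^{2\pi}/(1-\zeta^{2\pi})$, and $\Omega_2\asymp(1-\zeta^\pi)^{-2}$.

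Sparse backhauls make these constants large for every symmetric $H$. We avoid this by giving one server, the *anchor*, a large weight and a small learning rate, and by letting models circulate in one direction wherever the backhaul permits. Our contributions are the following.

- We prove a convergence theorem for non-symmetric mixing matrices and unequal cluster sizes. It covers the device models as well as their average, and it sharpens the noise term of (1) even for symmetric $H$.
- We construct weights that replace $\sqrt{\Omega_2}$ by $O(1+\chi/\pi)$, where $\chi$ is a combinatorial parameter of the backhaul. On a ring, every topology-dependent term improves polynomially.
- We prove that the resulting heterogeneity term has the optimal order on rings, grids, stars and complete binary trees.

## 2 Related Works

**Table 1.** The coefficient of $\eta^2L^2q^2\tau^2\epsilon^2$ has order $(1+x/\pi)^2$, with $x$ as shown. Clusters have equal sizes, and the lower bounds are those of Theorem 3.

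| Backhaul | Every symmetric $H$ | Our weights | Every $H$ |
|---|---|---|---|
| Ring | $\Omega(m^2)$ | $O(m)$ | $\Omega(m)$ |
| Square grid | $\Omega(m)$ | $O(\sqrt m)$ | $\Omega(\sqrt m)$ |
| Complete binary tree | $\Omega(m)$ | $O(\log^2m)$ | $\Omega(\log^2m)$ |
| Star | $\Omega(m)$ | $O(1)$ | $\Omega(1)$ |

FL with several servers is analyzed in [1], [3]–[5], and Koloskova et al. [6] treat local steps and doubly stochastic gossip in general. The sharpest topology dependence we know for decentralized SGD is due to Takezawa, Koloskova and Stich [7]. For symmetric weights, they replace the spectral gap in the noise term by a sum over all eigenvalues. The gap remains in their heterogeneity term and their $O(1/T)$ term. Gradient tracking, relay buffers and tree-based minibatching [8]–[10] remove the heterogeneity term by using different recursions. Our subject is the CE-FedAvg recursion itself.

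Scaling learning rates by the stationary vector of $H$ is standard in diffusion learning [11]. Boyd, Diaconis and Xiao [12] optimize symmetric weights. Gerencsér [13] shows that every doubly stochastic chain on a ring needs $\Omega(m^2)$ steps to mix. Lifted chains [15], [16] mix faster but keep several states per node.

The closest construction to ours is that of Olesker-Taylor and Zanetti [14]. By perturbing the stationary distribution, they obtain a reversible chain with relaxation time at most of the order of the squared diameter. The tree part of our weights is their idea. We add a non-reversible part that is linear in the length of its cycles and uses one state per node. It relies on the logarithmic optimization underlying graph entropy [17].

## 3 System Model and Problem Formulation

There are $m\ge2$ clusters. Cluster $i$ has one server and a set $\mathcal S_i$ of $n_i\ge1$ devices. Put $n=\sum_in_i$, $w_i=n_i/n$ and $w(U)=\sum_{i\in U}w_i$. The servers form a connected undirected graph $\mathcal G$ with hop distance $\operatorname{dist}$ and diameter $D$. Device $k$ has objective $F_k:\mathbb R^d\to\mathbb R$, and the goal is to minimize

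$$
F(x)=\sum_{i=1}^mw_if_i(x),\qquad f_i(x)=\frac1{n_i}\sum_{k\in\mathcal S_i}F_k(x).
$$

## 4 Learning Algorithm Design for CFEL

### 4.1 Algorithm Description

Let $H_{ij}\ge0$ be the weight that server $i$ gives to server $j$. Rows sum to one, and $\mu$ denotes the stationary distribution, so $\mu^\top H=\mu^\top$.

**Algorithm 1 (CE-FedAvg with matched learning rates).** Set $\eta_i=\eta w_i/\mu_i$ and start all edge models at $x_0$. In each of $p$ global rounds:

1. Repeat $q$ times in every cluster $i$: each device copies the edge model $y^i$ and takes $\tau$ SGD steps with rate $\eta_i$, and the server sets $y^i$ to the mean of the results.
2. Repeat $\pi$ times, simultaneously at all servers: $y^i\leftarrow\sum_jH_{ij}y^j$.

Write $K=q\tau$ and $T=pK$.

### 4.2 Mixing Weight Design

A *circuit* is a strongly connected digraph on a set $C$ of servers such that its arcs follow links of $\mathcal G$ and all its directed cycles pass through one server $o$, the anchor. We allow $C=\{o\}$, regarded as a single cycle of length one with no arcs. Define

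$$
\ell=\text{the largest cycle length},\qquad h=\max_i\operatorname{dist}(i,C),\qquad \chi=\ell+h^2.
$$

Three choices are useful.

- **Any backhaul.** Taking $C=\{o\}$ gives $\chi\le1+D^2$.
- **A 2-connected backhaul, $m\ge3$.** By [18], the servers can be numbered so that $1$ and $m$ are adjacent and every other server has both a lower and a higher neighbor. Direct the link $\{1,m\}$ towards $1$ and all other links upwards. With $o=1$, this gives $\chi\le m$.
- **The grid $\{1,\dots,r\}^2$.** Direct the rectangle $\{2,\dots,r\}\times\{1,\dots,r-1\}$ rightwards and upwards. Enter it from $o=(1,1)$, leave it to $(r,r)$, and return along the top row and left column. This gives $\chi=4(r-1)$.

Given a circuit, the weights are built in three steps.

**Step 1: attach the other servers.** Each $j\notin C$ chooses as its parent a neighbor one hop closer to $C$. For every server $j$, let $U_j$ consist of $j$ and its descendants, and put $W_j=w(U_j)$. Then $\sum_{i\in C}W_i=1$.

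**Step 2: balance the cycles.** For a random directed cycle of the circuit, let $J_i$ and $J_{ij}$ be the probabilities that it contains server $i$ and arc $(i,j)$. Choose its distribution to maximize $\sum_{i\in C}W_i\log J_i$. This is a concave maximization over unit flows, and at the optimum $J_i>0$ for all $i\in C$.

**Step 3: set the weights.** Put $Q_{ij}=J_{ij}$ on arcs of the circuit. If $j\notin C$ has parent $i$, put $Q_{ij}=Q_{ji}=\chi W_j/h$. All other entries of $Q$ are zero. Finally, let

$$
\nu_i=\sum_jQ_{ij}+\chi w_i+8\chi\,\mathbf 1_{\{i=o\}},\qquad H_{ij}=\frac{Q_{ij}}{\nu_i}\ \ (j\ne i),\qquad H_{ii}=1-\sum_{j\ne i}H_{ij}.\tag{2}
$$

The flow $Q$ has equal inflow and outflow at each server, so $\mu=\nu/\sum_i\nu_i$.

**Example.** On a ring with equal clusters, take the directed ring as the circuit. Every ordinary server averages equally with its successor and uses rate $5\eta$. The anchor gives its successor weight $1/(8m+2)$ and uses rate $5\eta/(4m+1)$.

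### 4.3 Runtime Analysis

The weights depend only on $\mathcal G$ and the cluster sizes, so they are computed once. In a gossip step, each link carries at most one model in each direction. Device computation and uplink traffic are unchanged. The per-round runtime estimate of [1] therefore still applies.

### 4.4 Prior Algorithms as Special Cases

With equal clusters and symmetric $H$, we have $\eta_i=\eta$, and Algorithm 1 is exactly that of [1]. If also $n=m$ and $q=\tau=\pi=1$, it is the decentralized SGD of [7].

## 5 Convergence Analysis of CE-FedAvg

### 5.1 Assumptions

**Assumption 1 (Smoothness).** Every $\nabla F_k$ is $L$-Lipschitz.

**Assumption 2 (Gradient Noise).** Given the past, the stochastic gradients $g_k$ are independent across devices, unbiased, and of variance at most $\sigma^2$.

**Assumption 3 (Lower Bound).** $\Delta=F(x_0)-\inf F<\infty$.

**Assumption 4 (Mixing Matrix).** $H$ is row-stochastic, irreducible and aperiodic, and $H_{ij}=0$ for distinct non-adjacent servers.

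**Assumption 5 (Intra-Cluster Divergence).** For all $i$ and $x$, $\frac1{n_i}\sum_{k\in\mathcal S_i}\|\nabla F_k(x)-\nabla f_i(x)\|^2\le\epsilon_i^2$. We write $\epsilon_{\rm in}^2=\sum_iw_i\epsilon_i^2$.

**Assumption 6 (Inter-Cluster Divergence).** For all $x$, $\sum_iw_i\|\nabla f_i(x)-\nabla F(x)\|^2\le\epsilon^2$.

These are the conditions used in [1], except that Assumption 4 is weaker.

### 5.2 Update Rule

Let $x_t^k$ be the model of device $k$ at iteration $t$. Let $y_t^i$ and $g_t^i$ be the means of the models and stochastic gradients in cluster $i$. Put $P=H^\pi$ and $\rho=\operatorname{diag}(w_i/\mu_i)$. Then

$$
y_{t+1}=P_t(y_t-\eta\rho g_t),\qquad P_t=\begin{cases}P,&K\mid t+1,\\ I,&\text{otherwise.}\end{cases}\tag{3}
$$

The weighted average $u_t=\sum_i\mu_iy_t^i$ therefore satisfies

$$
u_{t+1}=u_t-\frac\eta n\sum_kg_k(x_t^k).\tag{4}
$$

We bound two errors, the first of which is the one studied in [1]:

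$$
\mathcal E_{\rm avg}=\frac1T\sum_{t<T}\mathbb E\Big\|\nabla F\Big(\frac1n\sum_kx_t^k\Big)\Big\|^2,\qquad
\mathcal E_{\rm dev}=\frac1{nT}\sum_{t<T}\sum_k\mathbb E\|\nabla F(x_t^k)\|^2.
$$

### 5.3 Convergence Results

Write $\|z\|_\mu^2=\sum_i\mu_i\|z_i\|^2$, and define $\|z\|_w$ likewise. For a matrix $M$, let $\|M\|_\mu$ be the induced operator norm and let $\|M\|_{\rm HS}^2=\sum_{i,j}\mu_iM_{ij}^2/\mu_j$. With $\Pi=\mathbf 1\mu^\top$, the network enters through

$$
\kappa=\max_i\frac{w_i}{\mu_i},\qquad R=\sum_{l\ge0}\|P^l-\Pi\|_\mu,\qquad \Theta=\sum_{l\ge0}\|P^l-\Pi\|_{\rm HS}^2.
$$

We have $\kappa,R\ge1$ and $\Theta\le(m-1)R$ (Appendix A). The analysis tracks three quantities:

$$
G^2=\frac1T\sum_{t<T}\mathbb E\|\nabla F(u_t)\|^2,\qquad B^2=\frac1T\sum_{t<T}\sum_iw_i\mathbb E\|y_t^i-u_t\|^2,
$$

$$
A^2=\frac1{nT}\sum_{t<T}\sum_i\sum_{k\in\mathcal S_i}\mathbb E\|x_t^k-y_t^i\|^2.
$$

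Assumptions 1–6 are in force in Lemmas 1–3.

**Lemma 1 (Error Decomposition).** If $\eta\le1/L$, then

$$
G^2\le\frac{2\Delta}{\eta T}+\frac{\eta L\sigma^2}n+L^2(A^2+B^2).
$$

*Proof.* Let $v_t=\frac1n\sum_k\nabla F_k(x_t^k)$. By (4) and smoothness,

$$
\begin{aligned}
\mathbb E[F(u_{t+1})-F(u_t)]&\le-\eta\,\mathbb E\langle\nabla F(u_t),v_t\rangle+\frac{\eta^2L}2\Big(\mathbb E\|v_t\|^2+\frac{\sigma^2}n\Big)\\
&\le-\frac\eta2\mathbb E\|\nabla F(u_t)\|^2+\frac\eta2\mathbb E\|\nabla F(u_t)-v_t\|^2+\frac{\eta^2L\sigma^2}{2n}.
\end{aligned}
$$

Moreover, $\|\nabla F(u_t)-v_t\|^2\le\frac{L^2}n\sum_k\|x_t^k-u_t\|^2$. The expected time average of the right side is $L^2(A^2+B^2)$, because $y_t^i$ is the mean of its cluster. Summing over $t$ finishes the proof. ∎

**Lemma 2 (Inter-Cluster Error).**

$$
B\le\kappa\eta(KR-1)(G+\epsilon+LA+LB)+\kappa\eta\sigma\sqrt{(K\Theta-m+1)/n}.
$$

*Proof.* See Appendix B. ∎

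**Lemma 3 (Intra-Cluster Error).**

$$
A\le\kappa\eta(\tau-1)(\epsilon_{\rm in}+LA)+\kappa\eta\sigma\sqrt{\tau-1}.
$$

*Proof.* See Appendix C. ∎

**Theorem 1 (Convergence with General Weights).** Let Assumptions 1–6 hold and let $\eta\le1/(8\kappa Lq\tau R)$. Then

$$
\max\{\mathcal E_{\rm avg},\mathcal E_{\rm dev}\}\le\frac{5\Delta}{\eta T}+\frac{3\eta L\sigma^2}n+24\kappa^2\eta^2L^2V,\tag{5}
$$

where

$$
V=\underbrace{(q\tau R-1)^2\epsilon^2+\frac{q\tau\Theta-m+1}n\sigma^2}_{V_{\rm out}}+\underbrace{(\tau-1)^2\epsilon_{\rm in}^2+(\tau-1)\sigma^2}_{V_{\rm in}}.
$$

*Proof.* Put $\theta=\kappa^2\eta^2L^2$ and $S=2\Delta/(\eta T)+\eta L\sigma^2/n$. In Lemmas 3 and 2, the coefficients of $A$ and $B$, respectively, on the right are at most $1/8$. Moving these terms to the left and squaring gives

$$
L^2A^2\le\frac{128}{49}\theta V_{\rm in},\qquad L^2B^2\le\frac4{49}(G^2+L^2A^2)+\frac{256}{49}\theta V_{\rm out}.
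$$

Hence $L^2(A^2+B^2)\le G^2/12+\frac{11}2\theta V$. Lemma 1 now yields

$$
G^2\le\frac{12}{11}S+6\theta V,\qquad L^2(A^2+B^2)\le\frac1{11}S+6\theta V.
$$

By smoothness and Jensen's inequality, both errors are at most $2G^2+2L^2(A^2+B^2)\le\frac{26}{11}S+24\theta V$. ∎

The constant $\kappa$ penalizes a stationary weight only when it is too small. One server may thus hold most of the weight, which is what (2) exploits.

**Theorem 2 (Anchored Weights).** For every backhaul, all cluster sizes and every circuit, the matrix (2) satisfies Assumption 4 and

$$
\kappa\le12,\qquad R\le1+\frac{180\chi}\pi.
$$

For the ring example, moreover, $\Theta=O(m+m^{3/2}/\pi)$.

*Proof.* See Appendix D. ∎

**Corollary 1.** Use the weights (2) and put $\bar R=1+\chi/\pi$. Under Assumptions 1–3, 5 and 6, a suitable $\eta$ makes both errors at most

$$
O\bigg(\sqrt{\frac{L\Delta\sigma^2}{nT}}+\Big(\frac{L\Delta}T\Big)^{2/3}\Big[\bar R^2q^2\tau^2\epsilon^2+\frac mn\bar Rq\tau\sigma^2+\tau^2\epsilon_{\rm in}^2+\tau\sigma^2\Big]^{1/3}+\frac{L\Delta q\tau\bar R}T\bigg).
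$$

One can take $\chi\le1+D^2$ on every backhaul and $\chi\le m$ on every 2-connected backhaul. In the ring example, the factor $\bar R$ multiplying $\sigma^2$ improves to $1+\sqrt m/\pi$.

*Proof.* In (5), let $\eta$ be the smallest of $1/(8\kappa LKR)$, $\sqrt{n\Delta/(L\sigma^2T)}$ and $(\Delta/(\kappa^2L^2VT))^{1/3}$. Then apply Theorem 2 and $\Theta\le(m-1)R$. ∎

The next result limits what any choice of weights and learning rates can do. Call $H$ *reversible* if $\mu_iH_{ij}=\mu_jH_{ji}$ for all $i,j$. Symmetric matrices are reversible. So is every $H$ on a tree, since the stationary flows across each link must balance.

**Theorem 3 (Lower Bounds).** Let $H$ satisfy Assumption 4 and let $L,\epsilon>0$. Run Algorithm 1 with rates $\eta_i=\eta a_i$, for any $a_i>0$ normalized by $\sum_i\mu_ia_i=1$. In each case below there is a one-dimensional instance, satisfying the other assumptions with $\sigma=\epsilon_{\rm in}=0$, whose limiting errors $\mathcal E^\infty=\lim_{p\to\infty}\mathcal E$ behave as stated.

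1. If $a_i\ne w_i/\mu_i$ for some $i$, both limiting errors stay bounded away from zero as $\eta\to0$.
2. Let $a_i=w_i/\mu_i$ for all $i$ and let $K\ge2$. Suppose two sets of clusters, each containing at least a quarter of the devices, are at distance $\delta\ge1$. With $X=\max\{1,\delta/\pi\}$ and a universal $c_0>0$,

$$
\liminf_{\eta\to0}\frac{\mathcal E^\infty_{\rm dev}}{(\eta LK\epsilon)^2}\ge c_0X^2,\qquad
\liminf_{\eta\to0}\frac{\mathcal E^\infty_{\rm avg}}{(\eta LK\epsilon)^2}\ge c_0(X-256\kappa)_+^2.
$$

In case 2, one may take $X=\max\{1,\delta^2/\pi\}$ if $H$ is reversible. One may take $X=\max\{1,m/\pi\}$ if $\mathcal G$ is a tree, the clusters are equal and $H$ is symmetric.

*Proof.* See Appendix E. ∎

All four graphs in Table 1 have $\delta\asymp D$, so the table follows from Theorems 1–3.

### 5.4 Comparison of Iteration Complexity

- **Comparison to the original bound.** Take equal clusters and a symmetric $H$ with eigenvalues $1=\lambda_1,\lambda_2,\dots,\lambda_m$. Then $\kappa=1$, $R^2=(1-\zeta^\pi)^{-2}\le\Omega_2$, and
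$$\Theta=\sum_{j\ge2}(1-\lambda_j^{2\pi})^{-1}\le(m-1)(1+\Omega_1).$$
Thus Theorem 1 implies (1), with the $\Omega_1$ term divided by at least the cluster size. Corollary 1 then gives the further gains in Table 1.

- **Comparison to decentralized SGD.** For $n=m$, $K=\pi=1$ and symmetric $H$, Theorem 1 recovers the non-convex rate of [7]. With $L,\Delta,\sigma,\epsilon$ fixed and $\kappa=O(1)$, the $1/\sqrt{nT}$ term dominates once $T\gtrsim n^3V^2+nK^2R^2$. On a ring with $\epsilon>0$, this threshold is $m^{11}$ under the bounds of [6], [7] and $m^7$ with our weights. For $\epsilon=0$, it falls from the $m^5$ of [7] to $m^4$.

### 5.5 Discussions

**Remark 1 (Unequal cluster sizes).** Theorem 1 of [1] is stated for arbitrary $n_i$, but it needs equal sizes. A symmetric $H$ has uniform $\mu$, so a common learning rate with unequal clusters falls under case 1 of Theorem 3. Matched learning rates remove this bias.

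**Remark 2 (Scope of optimality).** Theorem 3 concerns the coefficient of $\eta^2\epsilon^2$ for fixed weights. It matches Theorem 2 on the graphs of Table 1 over all $H$ for the device error, and over all $H$ with bounded $\kappa$ for the average-model error when $X\gg\kappa$. We claim no optimality on arbitrary graphs, and no advantage over the different algorithms in [8]–[10].

**Remark 3 (Choice of weights).** There is no gain on paths or expanders. On grids and trees with nearly identical clusters, symmetric weights may give a smaller noise term than our general estimate $\Theta\le(m-1)R$. Theorem 1 covers both choices, so they can be compared before training. Our constants are not optimized, and the gains are statements about growth in $m$.

## 6 Conclusion

The spectral gap of symmetric gossip is not an inherent limit of CE-FedAvg. Anchored weights with matched learning rates reduce its network dependence polynomially on standard backhauls at the same cost per round, and they handle unequal clusters. The best weights for an arbitrary backhaul, and the empirical behavior of ours, remain to be determined.

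## References

[1] Z. Zhang, Z. Gao, Y. Guo, and Y. Gong, "Scalable and low-latency federated learning with cooperative mobile edge networking," arXiv:2205.13054, 2022.

[2] B. McMahan et al., "Communication-efficient learning of deep networks from decentralized data," *AISTATS*, 2017.

[3] T. Castiglia, A. Das, and S. Patterson, "Multi-level local SGD: Distributed SGD for heterogeneous hierarchical networks," *ICLR*, 2021.

[4] Y. Sun et al., "Semi-decentralized federated edge learning with data and device heterogeneity," arXiv:2112.10313, 2021.

[5] J. Wang, S. Wang, R.-R. Chen, and M. Ji, "Demystifying why local aggregation helps: Convergence analysis of hierarchical SGD," *AAAI*, 2022.

[6] A. Koloskova et al., "A unified theory of decentralized SGD with changing topology and local updates," *ICML*, 2020.

[7] Y. Takezawa, A. Koloskova, and S. U. Stich, "Improved convergence analysis of topology dependence in decentralized SGD," arXiv:2606.09154, 2026.

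[8] Y. Lu and C. De Sa, "Optimal complexity in decentralized training," *ICML*, 2021.

[9] T. Vogels et al., "RelaySum for decentralized deep learning on heterogeneous data," *NeurIPS*, 2021.

[10] A. Tyurin and P. Richtárik, "On the optimal time complexities in decentralized stochastic asynchronous optimization," arXiv:2405.16218, 2024.

[11] K. Yuan, B. Ying, X. Zhao, and A. H. Sayed, "Exact diffusion for distributed optimization and learning, Part I," *IEEE Trans. Signal Process.*, 2019.

[12] S. Boyd, P. Diaconis, and L. Xiao, "Fastest mixing Markov chain on a graph," *SIAM Review*, 2004.

[13] B. Gerencsér, "Markov chain mixing time on cycles," *Stochastic Process. Appl.*, 2011.

[14] S. Olesker-Taylor and L. Zanetti, "Geometric bounds on the fastest mixing Markov chain," *ITCS*, 2022.

[15] F. Chen, L. Lovász, and I. Pak, "Lifting Markov chains to speed up mixing," *STOC*, 1999.

[16] K. Jung, D. Shah, and J. Shin, "Distributed averaging via lifted Markov chains," *IEEE Trans. Inf. Theory*, 2010.

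[17] I. Csiszár, J. Körner, L. Lovász, K. Marton, and G. Simonyi, "Entropy splitting for antiblocking corners and perfect graphs," *Combinatorica*, 1990.

[18] A. Lempel, S. Even, and I. Cederbaum, "An algorithm for planarity testing of graphs," in *Theory of Graphs*, 1967.

[19] S. P. Karimireddy et al., "SCAFFOLD: Stochastic controlled averaging for federated learning," *ICML*, 2020.

[20] S. Chatterjee, "Spectral gap of nonreversible Markov chains," arXiv preprint, 2023.

## Appendix A: Proof Preliminaries

All iterates have finite second moments, by induction from Assumptions 1 and 2.

By Jensen's inequality, $\|H\|_\mu\le1$. The matrix $\Pi$ is an orthogonal projection for $\|\cdot\|_\mu$, and $H\Pi=\Pi H=\Pi$. Thus $\|H^s-\Pi\|_\mu$ equals one at $s=0$ and is nonincreasing in $s$. Since $H^s-\Pi$ has rank at most $m-1$, we get $\Theta\le(m-1)R$. Also, $\|I-\Pi\|_{\rm HS}^2=m-1$.

If a nonnegative array $(\alpha_{ts})$ has all row and column sums at most $\Lambda$, the Cauchy–Schwarz inequality gives

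$$
\sum_t\Big(\sum_s\alpha_{ts}v_s\Big)^2\le\Lambda^2\sum_sv_s^2.\tag{6}
$$

## Appendix B: Proof of Lemma 2

Let $M_{ts}=P^{\lfloor t/K\rfloor-\lfloor s/K\rfloor}-\Pi$ for $s<t$. Unrolling (3) gives

$$
(I-\Pi)y_t=-\eta\sum_{s<t}M_{ts}\,\rho g_s.\tag{7}
$$

With either $s$ or $t$ fixed, the exponent $0$ occurs at most $K-1$ times and each positive exponent at most $K$ times. So the array $\|M_{ts}\|_\mu$ has row and column sums at most $KR-1$, and $\sum_s\|M_{ts}\|_{\rm HS}^2\le K\Theta-m+1$.

Write $g_s=v_s+\xi_s$, where $v_s^i=\frac1{n_i}\sum_{k\in\mathcal S_i}\nabla F_k(x_s^k)$.

**The gradient part.** Comparing $v_s^i$ with $\nabla f_i(u_s)$ and using Assumptions 1 and 6,

$$
\Big(\frac1T\sum_{s<T}\mathbb E\|v_s\|_w^2\Big)^{1/2}\le G+\epsilon+L(A+B).
$$

For any $z$, we have $\|z\|_w^2\le\kappa\|z\|_\mu^2$ and $\|\rho z\|_\mu^2\le\kappa\|z\|_w^2$. Hence $\|M\rho z\|_w\le\kappa\|M\|_\mu\|z\|_w$. By (6), the terms $v_s$ in (7) contribute at most $\kappa\eta(KR-1)(G+\epsilon+LA+LB)$ to $B$.

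**The noise part.** Given the past, the $\xi_s^j$ are independent and centered, with second moments at most $\sigma^2/(nw_j)$. Therefore

$$
\mathbb E\|M\rho\xi_s\|_w^2\le\kappa\sum_{i,j}\mu_iM_{ij}^2\frac{w_j^2}{\mu_j^2}\frac{\sigma^2}{nw_j}\le\frac{\kappa^2\sigma^2}n\|M\|_{\rm HS}^2.
$$

This is a weighted form of the key estimate in [7]. Noise terms from different iterations are orthogonal, so together they contribute at most $\kappa\eta\sigma\sqrt{(K\Theta-m+1)/n}$. Minkowski's inequality combines the two parts. ∎

## Appendix C: Proof of Lemma 3

For $k\in\mathcal S_i$,

$$
x_t^k-y_t^i=-\eta_i\sum_{s=\tau\lfloor t/\tau\rfloor}^{t-1}\big(g_k(x_s^k)-g_s^i\big),\qquad \eta_i\le\kappa\eta.
$$

Subtracting cluster means is an orthogonal projection for the norm $(\frac1n\sum_k\|z_k\|^2)^{1/2}$. Split $g_k(x_s^k)$ into $\nabla F_k(y_s^i)$, the difference $\nabla F_k(x_s^k)-\nabla F_k(y_s^i)$, and the noise.

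After projection, the first part has norm at most $\epsilon_{\rm in}$, and the second has root mean square at most $LA$ over time and randomness. Each $t$ involves at most $\tau-1$ values of $s$, and conversely. By (6), these two parts contribute at most $\kappa\eta(\tau-1)(\epsilon_{\rm in}+LA)$. The noise is a sum of at most $\tau-1$ martingale differences and contributes at most $\kappa\eta\sigma\sqrt{\tau-1}$. ∎

## Appendix D: Proof of Theorem 2

View $H$ as a Markov chain. Every server of $C$ lies on a cycle of positive probability, and parent links have positive flow in both directions. So $H$ is irreducible. It is aperiodic because $H_{oo}>0$.

**Stationary weights.** A server belongs to at most $h$ of the sets $U_k$ with $k\notin C$. Thus, for every $j$,

$$
\sum_{k\in U_j\setminus C}W_k\le hW_j.\tag{8}
$$

It follows that the entries of $Q$ on parent links sum to at most $2\chi$. Those on circuit arcs sum to at most $\ell\le\chi$. Hence $\sum_i\nu_i\le12\chi$, which gives

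$$
\mu_i\ge w_i/12,\qquad \mu_o\ge2/3.
$$

**Cycle balance.** Move the optimal distribution of Step 2 towards the point mass on a cycle $\gamma$. The directional derivative of the objective is $\sum_{i\in\gamma}W_i/J_i-1$, and it cannot be positive. Therefore

$$
\sum_{i\in\gamma}\frac{W_i}{J_i}\le1\quad\text{for every directed cycle }\gamma\text{ of the circuit.}\tag{9}
$$

**Exit times.** Fix $j\ne o$ and let $U=U_j$. This set can be entered only at $j$. Its total inflow under $Q$ is $\Phi_j=\chi W_j/h$ if $j\notin C$, and $\Phi_j=J_j$ if $j\in C$.

Restricted to $U$, stationarity reads $\nu_U^\top(I-H_{UU})=\Phi_je_j^\top$. The expected time to leave $U$ from $j$ is therefore

$$
e_j^\top(I-H_{UU})^{-1}\mathbf 1=\nu(U)/\Phi_j.
$$

By (2) and (8), $\nu(U)\le3\chi W_j$ if $j\notin C$, and $\nu(U)\le3\chi W_j+J_j$ if $j\in C$. The expected exit time is thus at most $3h$ in the first case and at most $1+3\chi W_j/J_j$ in the second.

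**Reaching the anchor.** For $j\notin C$, leaving $U_j$ means moving to the parent of $j$. So the chain reaches $C$ in expected time at most $3h^2$.

From there, successive exits trace a directed path in the circuit ending at $o$. Prepending a path from $o$ extends it to a directed cycle, since a repeated vertex would create a cycle avoiding $o$. By the strong Markov property and (9), this stage takes expected time at most $\ell+3\chi$. The expected hitting time of $o$ from any server is therefore at most

$$
3h^2+\ell+3\chi\le6\chi.
$$

**Mixing.** For every $s$, stationarity gives $\mu_o(1-(H^s)_{oo})\le1-\mu_o$, so $(H^s)_{oo}\ge1/2$. By Markov's inequality, the chain reaches $o$ within $12\chi$ steps with probability at least $1/2$. Hence $(H^{12\chi})_{io}\ge1/4$ for all $i$.

Each block of $12\chi$ steps thus contracts total variation by a factor of $3/4$. For $M=H^s-\Pi$, we obtain

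$$
\sum_j|M_{ij}|\le2(3/4)^{\lfloor s/(12\chi)\rfloor},\qquad \sum_i\mu_i|M_{ij}|\le2\mu_j,
$$

where the second bound follows from stationarity. The Cauchy–Schwarz inequality gives

$$
\|H^s-\Pi\|_\mu\le2(3/4)^{\lfloor s/(12\chi)\rfloor/2}.\tag{10}
$$

These bounds sum to $24\chi/(1-\sqrt3/2)\le180\chi$. Since the norms are nonincreasing,

$$
R\le1+\frac1\pi\sum_{s\ge1}\|H^s-\Pi\|_\mu\le1+\frac{180\chi}\pi.
$$

**Noise on the ring.** Fix $j\ne o$ and $s\ge1$. Trajectories from $i$ to $j$ that avoid $o$ have total probability at most the largest atom of $\operatorname{Bin}(s,1/2)$, which is at most $s^{-1/2}$.

Decompose the other trajectories at their last visit to $o$. An excursion spends two steps at $j$ in expectation, so their total probability is at most $2/(8m+2)\le1/m$. By stationarity,

$$
\|H^s\|_{\rm HS}^2\le\sum_j\max_i(H^s)_{ij}\le2+m/\sqrt s.
$$

Now write $H^s-\Pi=H^{\lceil s/2\rceil}(H^{\lfloor s/2\rfloor}-\Pi)$ and apply (10) with $\chi=m$. For a universal $c>0$,

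$$
\|H^s-\Pi\|_{\rm HS}^2=O\big((1+m/\sqrt s)\,e^{-cs/m}\big).
$$

This bound is decreasing in $s$. Its sum over $s=\pi,2\pi,\dots$ is at most $1/\pi$ times its integral over $(0,\infty)$, and so is $O(m^{3/2}/\pi)$. The term $s=0$ adds $m-1$. ∎

## Appendix E: Proof of Theorem 3

The instance uses unequal curvatures to turn disagreement into bias, as in the FedAvg lower bound of [19]. Inequality (14) below is a Cheeger-type estimate, related to those in [20].

**The instance.** Let $b,c\in[-1,1]^m$ have $w$-mean zero. They are chosen below, independently of $\eta$. Give every device of cluster $i$ the objective $f_i$ with

$$
f_i'(x)=\frac L2x+\frac{b_i}4\operatorname{clip}(Lx)-\frac\epsilon2c_i,
$$

where $\operatorname{clip}$ is the projection onto $[-\epsilon,\epsilon]$. Gradients are exact. We have $F'(x)=Lx/2$ and $|f_i'-F'|\le3\epsilon/4$, and the slopes of $f_i'$ lie in $[L/4,3L/4]$. All assumptions hold.

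For small $\eta$, each local step is an increasing contraction that preserves $[-2\epsilon/L,2\epsilon/L]$. A global round is therefore a contraction in the maximum norm. The iterates converge to a bounded periodic orbit $y_0,\dots,y_K$, where $y_K$ is taken just before gossip and $y_0=Py_K$. Thus

$$
\big((I-P)y_K\big)_i=-\eta a_i\sum_{s<K}f_i'(y_s^i),\qquad \sum_i\mu_ia_i\sum_{s<K}f_i'(y_s^i)=0.\tag{11}
$$

The kernel of $I-P$ consists of the constant vectors. Hence $y_s^i=\bar y+O(\eta)$ for a scalar $\bar y=\bar y(\eta)$. In this appendix, $O(\cdot)$ refers to $\eta\to0$ with everything else fixed.

**Case 1.** The probability vectors $(\mu_ia_i)$ and $w$ differ, so we can choose $c$ with $\sum_i\mu_ia_ic_i\ne0$. Take $b=0$. By (11), $L\bar y\to\epsilon\sum_i\mu_ia_ic_i\ne0$, which proves the claim.

**Case 2: reduction to a linear equation.** Now (11) gives $F'(\bar y)=O(\eta)$, so all $y_s^i=O(\eta)$. Let $z$ solve

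$$
(I-P)z=\rho c,\qquad \sum_iw_iz_i=0.
$$

A solution exists because $\mu^\top\rho c=w^\top c=0$. Since $f_i'(y_s^i)=-\epsilon c_i/2+O(\eta)$, there is a scalar $\beta=\beta(\eta)$ such that

$$
y_s=\frac{\eta K\epsilon}2\big(z-t_s\rho c\big)+\beta\mathbf 1+O(\eta^2),\qquad t_s=1-s/K.\tag{12}
$$

Write $\|z\|_1=\sum_iw_i|z_i|$, and let $e$ be $\rho c$ minus its $w$-mean. Minimizing over all vectors $e$ shows that

$$
\frac1K\sum_{s<K}\|z-t_se\|_w^2\ge\frac{K-1}{2(2K+1)}\|z\|_w^2\ge\frac{\|z\|_1^2}{10}.
$$

Therefore $\mathcal E_{\rm dev}^\infty\ge(\eta LK\epsilon)^2\|z\|_1^2/160-O(\eta^3)$.

For the average model, put $\tilde z=z-\frac{K+1}{2K}e$, so that $\|\tilde z\|_1\ge\|z\|_1-2\kappa$. Choose

$$
b_i=\tfrac12\Big(\operatorname{sgn}\tilde z_i-\sum_jw_j\operatorname{sgn}\tilde z_j\Big).
$$

Then $\langle b,\tilde z\rangle_w=\|\tilde z\|_1/2$. The clipping is inactive on the orbit for small $\eta$, so (11) and (12) give

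$$
\frac1K\sum_{s<K}F'(w^\top y_s)=-\frac L{4K}\sum_{s<K}\langle b,y_s\rangle_w=-\frac{\eta LK\epsilon}{16}\|\tilde z\|_1+O(\eta^2).
$$

By Jensen's inequality, $\mathcal E_{\rm avg}^\infty$ is at least the square of this quantity. Both claims therefore follow once we find $c$ with

$$
\|z\|_1\ge X/128.\tag{13}
$$

**General weights.** Let $\mathcal A=\rho^{-1}(I-P)$, so that $\mathcal Az=c$. The matrix $-\mathcal A$ generates a continuous-time Markov chain with stationary law $w$ and stationary jump fluxes $\mu_iP_{ij}$.

For a nonempty proper set $U$ of clusters, put

$$
c=\mathbf 1_U-w(U)\mathbf 1,\qquad v=w(U)(1-w(U)),\qquad \Phi(U)=\sum_{i\in U,\,j\notin U}\mu_iP_{ij}.
$$

In time $t$, the stationary chain jumps out of $U$ an expected $t\Phi(U)$ times. Hence $\langle c,e^{-t\mathcal A}c\rangle_w\ge v-t\Phi(U)$. Since $e^{-t\mathcal A}$ contracts $\|\cdot\|_1$,

$$
2\|z\|_1\ge\langle c,z-e^{-t\mathcal A}z\rangle_w=\int_0^t\langle c,e^{-s\mathcal A}c\rangle_w\,ds\ge vt-\frac{t^2}2\Phi(U).
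$$

Taking $t=v/\Phi(U)$ yields

$$
\|z\|_1\ge\frac{v^2}{4\Phi(U)}\ge\frac1{128\,\Phi(U)}\qquad\text{whenever }\tfrac14\le w(U)\le\tfrac34.\tag{14}
$$

Let $Z$ be one of the two separated sets. Each set $\{i:\operatorname{dist}(i,Z)\le r\}$ with $0\le r<\delta$ has weight in $[1/4,3/4]$. One step of $P$ leaves at most $\pi$ of these $\delta$ sets. So one of them has $\Phi\le\min\{1,\pi/\delta\}$, which proves (13) for $X=\max\{1,\delta/\pi\}$.

**Reversible weights.** Let $c$ be the function $\min\{1,\operatorname{dist}(\cdot,Z)/\delta\}$ minus its $w$-mean. Then $\|c\|_w^2\ge1/16$, and $c$ changes by at most $1/\delta$ along a link. Because $1-\lambda^\pi\le\pi(1-\lambda)$ on $[-1,1]$,

$$
\langle c,\mathcal Ac\rangle_w=\langle c,(I-P)c\rangle_\mu\le\pi\langle c,(I-H)c\rangle_\mu\le\frac\pi{2\delta^2}.
$$

Here $\mathcal A$ is self-adjoint and positive semidefinite for $\langle\cdot,\cdot\rangle_w$. By the Cauchy–Schwarz inequality,

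$$
\frac1{256}\le\langle c,\mathcal Az\rangle_w^2\le\langle c,\mathcal Ac\rangle_w\,\langle z,c\rangle_w\le\frac\pi{2\delta^2}\|z\|_1.
$$

This proves (13) when $\delta^2\ge\pi$. Otherwise $X=1$, and the general case applies.

**Symmetric weights on a tree.** Remove a centroid, that is, a server whose removal leaves components with at most $m/2$ servers each. Some union $U$ of these components has weight in $[1/4,3/4]$. Every path out of $U$ visits the centroid, whose stationary probability is $1/m$. Hence $\Phi(U)\le\min\{1,\pi/m\}$, and (14) gives (13). ∎
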